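# THE SAMPLE COMPLEXITY OF MODEL-FREE VARIABLE SELECTION WITH COMPOSITE QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract:** He, Wang and Lv (2018) showed that the gradients of $m$ conditional quantile functions recover the informative variables as $m,n\to\infty$, in fixed dimension and under a quadratic growth condition on the risk. We remove both restrictions and determine how large $n$ and $m$ must be. Suppose that the quantile functions are $\beta$-smooth and depend on a bounded number $p_0$ of $p$ variables, that $E|Y|^r$ is bounded for some $r\ne2$, and that each informative variable has, at some point, a partial derivative of size $t$ for a fraction $\alpha$ of the quantile levels. Then the sample size needed for exact recovery is of order $\alpha^{-\max(2,1+2/r)}t^{-(2\beta+p_0)/(\beta-1)}\log\{p/(t\delta)\}$ for any error probability $\delta\le\min(\alpha,1/4)$. The number of equally spaced levels needed is of order $\alpha^{-1-1/r}t^{-\beta/(\beta-1)}$. One procedure attains both orders without knowing $p_0$, $r$, $t$ or $\alpha$, and it also estimates the gradients at the minimax rate. The response need not have a conditional density.

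*Key words and phrases:* Heavy tails, learning gradients, minimax rate, quantile regression, sign test, variable selection.

## 1. Introduction

A covariate can change the spread or one tail of a response while leaving its mean and median alone. Selecting all relevant covariates therefore requires examining the whole conditional distribution, preferably with few assumptions on its shape.

One approach selects the variables whose partial derivatives do not vanish. It was developed for the conditional mean by Ye and Xie (2012) and Yang, Lv and Wang (2016), among others. He, Wang and Lv (2018), hereafter HWL, extended it to the conditional distribution by learning the gradients of many quantile functions in a reproducing kernel Hilbert space (RKHS). Their selection theorem holds in fixed dimension. It assumes quadratic growth of the risk, which plays the role of a lower bound on the conditional density, and Hölder continuity of the gradients in the quantile level. Chen, He and Wang (2021) gave an efficient and consistent kernel method for the same target. For a single target function, such as one quantile, He, Ge and Feng (2019) allow diverging dimension under an RKHS approximation condition, provided the squared gradient norms exceed a threshold no smaller than order $n^{-3/16}$. We know of no matching upper and lower bounds for selection through the whole quantile process.

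Optimality is better understood in neighboring problems. Stone (1982) found the optimal rates for derivatives of a mean function, and Chaudhuri (1991) estimated derivatives of a quantile function when the error density is positive. Comminges and Dalalyan (2012) gave tight conditions for nonparametric variable selection in mean regression. It is also known that empirical quantiles converge without density assumptions once the error is integrated over the level, at a speed that depends on the available moments (Fournier and Guillin (2015); Bobkov and Ledoux (2019)). Dombry, Modeste and Pic (2023) used this to estimate conditional distributions of smoothness at most one, a setting without gradients.

We give a sharp quantitative form of the selection theorem of HWL, for a new selector. For signals of size $t$ on a fraction $\alpha$ of the levels, we find the necessary and sufficient sample size and number of equally spaced levels. The dimension enters through $\log p$, and the exponent of $t$ involves the unknown $p_0$ in place of $p$. The dependence on $\alpha$ changes when the response has fewer than two moments. Neither quadratic growth nor continuity in the level is assumed.

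The procedure draws on three known devices: sign constraints, as in regression depth (Rousseeuw and Hubert (1999)) and multiscale sign tests (Dümbgen and Johns (2004)); comparison of two fits on the set where they disagree (Yatracos (1985); Devroye and Lugosi (2001)); and the bandwidth rule of Lepski (1991). The main difficulty is that smooth quantile functions do not make the conditional distribution function smooth, or even continuous, in the covariates. We control the integrated coverage error of each fit, and then use monotonicity in the level to convert coverage into gradient accuracy.

Section 2 describes the method. Section 3 gives its estimation and selection guarantees, Section 4 gives the lower bounds, and Section 5 is a summary. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Informative variables and signal strength

Let $(x_i,y_i)$, $i=1,\dots,n$, with $n\ge4$, be independent copies of $(X,Y)\in[0,1]^p\times\mathbb R$, and let $\rho$ be the law of $X$. Fix a version $F(y|x)$ of the conditional distribution function, and put
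$$Q_\tau(x)=\inf\{y:F(y|x)\ge\tau\},\qquad g_\tau=(g_{\tau,1},\dots,g_{\tau,p})^T=\nabla Q_\tau .$$
Following HWL, the active set is $\mathcal A^*=\{l:g_{\tau,l}\not\equiv0\text{ for some }\tau\in(0,1)\}$, and $p_0=|\mathcal A^*|$. Thus $F(\cdot|x)$ depends only on the subvector $x_{\mathcal A^*}$.

Write $\operatorname{vol}$ for Lebesgue measure. For $t,\alpha\in(0,1]$, call variable $l$ *$(t,\alpha)$-detectable* if
$$\operatorname{vol}\{\tau:|g_{\tau,l}(x)|\ge t\}\ge\alpha\quad\text{for some }x. \tag{2.1}$$
A single point $x$ suffices. The levels in (2.1) may be scattered, or may all lie in one tail.

### 2.2. Proposed formulation

The inputs are smoothness parameters $\beta>1$ and $L>0$, a sparsity bound $1\le s\le p$, a design constant $c_0\in(0,1]$, an error probability $\delta\in(0,1/4]$, and the grid of levels $j/(m+1)$, $j=1,\dots,m$, with $m\le n$. Set
$$k=\lceil\beta\rceil-1,\qquad a_h=s^kLh^\beta,\qquad \lambda=\frac{C_0\log(np/\delta)}{n},$$
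where $C_0=C_0(k,s)\ge1$ comes from Lemma 2. All polynomials have degree at most $k$.

Let $\mathcal S$ be the family of index sets of size at most $s$, and let $\mathcal H=\{1,1/2,1/4,\dots\}\cap[1/n,1]$. An *$(S,h)$-cell* is a set $\{x:x_S\in I\}$, where $I$ belongs to the partition of $[0,1]^S$ into dyadic cubes of side $h$. For $S=\emptyset$ the only cell is $[0,1]^p$.

For a function $f$ and a set $G$, define
$$Z^+_\tau(f,G)=P\{X\in G,\,Y<f(X)\}-\tau\rho(G),$$
$$Z^-_\tau(f,G)=\tau\rho(G)-P\{X\in G,\,Y\le f(X)\}.$$
Both are nonpositive for $f=Q_\tau$, even if $Y$ has atoms. Take two disjoint subsamples of size $\lfloor n/2\rfloor$. Hats on $Z^\pm_\tau$ and $\rho$ denote empirical versions from the first subsample, and tildes those from the second.

*Local fits.* Fix a grid level $\tau$, $h\in\mathcal H$ and $S\in\mathcal S$. Put $\widehat b_\tau(B)=\{\tau(1-\tau)\widehat\rho(B)\lambda\}^{1/2}+\lambda$. A polynomial $\pi$ in $x_S$ is *admissible* on the $(S,h)$-cell $B$ if
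$$\max\{\widehat Z^+_\tau(\pi-a_h,G),\ \widehat Z^-_\tau(\pi+a_h,G)\}\le4\widehat b_\tau(B) \tag{2.2}$$
for all sets $G=B\cap\{\pi'>0\}$, where $\pi'$ is a polynomial in $x_S$. On each cell, let $f_S=f_{S,\tau,h}$ be an admissible polynomial chosen by a fixed measurable rule, or zero if there is none.

*Selection.* Put $K=20c_0^{-3}$ and
$$\eta_d=\eta_d(\tau,h)=\{\tau(1-\tau)\lambda h^{-d}\}^{1/2}+\lambda h^{-d}.$$
A set $S\in\mathcal S$ is *retained* if, for all grid levels $\tau$, all $h\in\mathcal H$, all $T,V\in\mathcal S$ and all $(V,h)$-cells $B$,
$$\begin{aligned}
\widetilde Z^+_\tau\big(f_S-3a_h,\ B\cap\{f_S>f_T+6a_h\}\big)&\le2K\eta_{\max(|S|,|V|)}\operatorname{vol}(B),\\
\widetilde Z^-_\tau\big(f_S+3a_h,\ B\cap\{f_S<f_T-6a_h\}\big)&\le2K\eta_{\max(|S|,|V|)}\operatorname{vol}(B).
\end{aligned}\tag{2.3}$$
The selected set $\widehat{\mathcal A}$ is a retained set of smallest size, or $\emptyset$ if none is retained.

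*Gradients.* For any $\tau\in(0,1)$, let $f_{\tau,h}=f_{\widehat{\mathcal A},\tau',h}$, where $\tau'$ is the nearest grid level. Its gradient is computed within cells. Put $K_2=3(11C_1+1)s^kL$, with $C_1$ from Lemma 1. Let $\widehat h=\widehat h(\tau,x)$ be the smallest $h\in\mathcal H$ such that
$$\|\nabla f_{\tau,h}(x)-\nabla f_{\tau,h'}(x)\|_\infty\le2K_2(h')^{\beta-1}\quad\text{for all }h'\in\mathcal H,\ h'\ge h, \tag{2.4}$$
and set $\widehat g_\tau(x)=\nabla f_{\tau,\widehat h}(x)$. This is Lepski's rule run in reverse, because here the bias has a known bound and the stochastic error does not.

### 2.3. Computing algorithm

**Algorithm 1**

1. Compute all the fits $f_{S,\tau,h}$ from the first subsample.
2. Check (2.3) on the second subsample in order of increasing $|S|$, stopping at the first retained set.
3. If gradients are wanted, apply (2.4).

Condition (2.2) involves $\pi$ and $\pi'$ only through the signs of $y_i-\pi(x_i)\pm a_h$ and $\pi'(x_i)$. These sign patterns are the faces of hyperplane arrangements in dimension at most $\binom{s+k}{k}$. The number of arithmetic operations is therefore polynomial in $n$ and $p$ for fixed $s$ and $\beta$. The degree is large, and we make no claim of practical efficiency.

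## 3. Estimation and Selection Consistencies

**Assumption 1.** *We have $p_0\le s$. Each $Q_\tau$ is $k$ times continuously differentiable, and $|\partial^\nu Q_\tau(x)-\partial^\nu Q_\tau(x')|\le L\|x-x'\|_\infty^{\beta-k}$ for all $x,x'$ and all multi-indices $\nu$ of order $k$.*

**Assumption 2.** *For every $T$ with $|T|\le2s$, $X_T$ has a density on $[0,1]^T$ with values in $[c_0,1/c_0]$.*

**Assumption 3.** *For some $M>0$ and some $r>0$ with $r\ne2$, $E|Y|^r\le M^r$.*

For $\beta=2$, the smoothness in Assumption 1 corresponds to the Hessian bound of HWL, taken uniformly in $\tau$. Assumption 2 adds a lower bound on the marginal design densities, but they are unknown and may be discontinuous. Assumption 3 allows responses with no mean. The conditional law may have atoms and gaps whose positions move with $x$.

Throughout,
$$\kappa=\max(2,\,1+2/r),$$
and $c,C$ denote positive constants depending only on $(\beta,L,s,c_0,r,M)$. For $q\ge1$ we use the loss
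$$\ell_q(\widehat g,g)=\sup_x\Big[\int_0^1\min\{1,\|\widehat g_\tau(x)-g_\tau(x)\|_\infty\}^q\,d\tau\Big]^{1/q}.$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $m=n$. With probability at least $1-\delta$, simultaneously for all $x$ and all $t\in(0,1]$,*
$$\operatorname{vol}\{\tau:\|\widehat g_\tau(x)-g_\tau(x)\|_\infty>t\}\le C\big\{\lambda\,t^{-(2\beta+p_0)/(\beta-1)}\big\}^{1/\kappa}. \tag{3.1}$$
*On the same event, with $C_q$ depending also on $q$,*
$$\ell_q(\widehat g,g)\le C_q\lambda^{\Theta_q},\qquad\Theta_q=\min\Big(\frac{\beta-1}{2\beta+p_0},\ \frac1{\kappa q}\Big),$$
*provided the two terms in the minimum differ. If they are equal, the bound gains a factor $\{\log(e+1/\lambda)\}^{1/q}$.*

For a Lipschitz design density, Theorem 1 and Assumption 5 of HWL together give a root mean square gradient error of order $n^{-1/\{4(p+4)\}}$ over their levels, in a norm integrated over $x$. For $\beta=q=2$, $r>2$ and $\delta=1/n$, Theorem 1 gives
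$$\{\log(np)/n\}^{1/(p_0+4)},$$
uniformly in $x$. If the gradients have a known bound, clipping $\widehat g$ removes the truncation from the loss.

The next theorem is the main result.

**Theorem 2.** *Let Assumptions 1–3 hold, let $t,\alpha\in(0,1]$, and suppose that*
$$n\ge C\alpha^{-\kappa}\,t^{-(2\beta+p_0)/(\beta-1)}\log\frac{p}{\alpha t\delta},\qquad m\ge C\alpha^{-1-1/r}\,t^{-\beta/(\beta-1)}. \tag{3.2}$$
*With probability at least $1-\delta$, $\widehat{\mathcal A}$ has at most $p_0$ elements and contains every $(t,\alpha)$-detectable variable. In particular, if all informative variables are $(t,\alpha)$-detectable, then $P(\widehat{\mathcal A}=\mathcal A^*)\ge1-\delta$.*

When $m=n$, the first condition in (3.2) implies the second. The procedure then uses none of $p_0,r,M,t,\alpha$. For fixed signals it is consistent whenever $\log p=o(n)$, on taking $\delta=1/n$.

In fixed dimension, the local fits give consistency with no moments and no global lower bound on the design. Let $\Omega\subset(0,1)^p$ be a known open set, such as the interior of the rescaled support of $X$. For the next result, define $\mathcal A^*$ through the gradients on $\Omega$.

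**Assumption 4.** *Each $Q_\tau$ is continuously differentiable on $\Omega$, and either the gradients or the Hessians are bounded uniformly over $(0,1)\times\Omega$. For each $l\in\mathcal A^*$ there are $\tau_0$ and $x_0\in\Omega$ such that $g_{\tau_0,l}(x_0)\ne0$ and $\rho$ dominates a positive multiple of Lebesgue measure near $x_0$.*

Take $s=p$, $k=1$, $m=n$ and $\delta=1/n$, and replace $a_h$ in (2.2) by $h\log n$. Put $l$ in $\widetilde{\mathcal A}$ if, for some grid level and some $h\in\mathcal H$, there are two $(\{1,\dots,p\},h)$-cells with the following properties: they are translates along the $l$th axis, their closed convex hull lies in $\Omega$, and no affine function free of the $l$th coordinate is admissible on both.

**Theorem 3.** *For fixed $p$ and a fixed law satisfying Assumption 4, $P(\widetilde{\mathcal A}=\mathcal A^*)\ge1-1/n$ for all large $n$.*

With $\Omega$ the interior of the support, Assumption 4 follows from Assumptions 1, 2 and 6 of HWL. So when the support is known, selection consistency needs neither their RKHS condition nor their Assumptions 3–5.

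## 4. Optimality

For $1\le d\le s$, let $\mathcal P_d$ be the class of laws that satisfy Assumptions 1–3 with $p_0\le d$. Let $\mathcal P_d(t,\alpha)$ be the subclass in which every informative variable is $(t,\alpha)$-detectable.

**Theorem 4.** *There is $c>0$ such that the following hold for $0<t\le c$ and $\alpha,\delta\in(0,1/4]$.*

*(a) If $n\le c\,\alpha^{-\kappa}t^{-(2\beta+d)/(\beta-1)}\log\{p/(t\delta)\}$, then every selector errs with probability greater than $\delta$ under some law in $\mathcal P_d(t,\alpha)$.*

*(b) If $m\le c\,\alpha^{-1-1/r}t^{-\beta/(\beta-1)}$, then some law in $\mathcal P_d(t,\alpha)$ has $d$ informative variables although $Q_{j/(m+1)}$ is constant for every $j=1,\dots,m$.*

*(c) Let $\log(np)\le n$, and compute $\Theta_q$ with $p_0=d$. Every gradient estimator has $\ell_q$ loss at least $c\{\log(np)/n\}^{\Theta_q}$ with probability greater than $1/n$ under some law in $\mathcal P_d$. If the first term attains the minimum in $\Theta_q$, then $1/n$ can be replaced by $1/4$.*

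Part (a) matches the sample size in (3.2) up to a constant whenever $\alpha\ge t\delta/p$, and up to a factor $\log(1/\alpha)$ otherwise. Part (b) matches the number of levels: on a coarser equally spaced grid, the quantile functions need not identify $\mathcal A^*$ even when they are known exactly. Part (c) matches Theorem 1 at $\delta=1/n$, apart from the tie. All three bounds use the uniform design, so knowing $\rho$ would not help.

## 5. Summary

Theorems 2 and 4 replace the condition $m,n\to\infty$ of HWL by explicit orders for both quantities, in high dimension and without density assumptions on the response. The guarantees concern the procedure of Section 2, and we do not claim them for the penalized estimator of HWL. The sparsity bound $s$ is treated as a constant, and $\beta$, $L$ and $c_0$ are known.

Three questions remain open. They are the boundary case $r=2$, the logarithmic gap when $\alpha<t\delta/p$, and the sharp threshold when the signal is averaged over $x$ rather than measured as in (2.1).

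## Appendix: technical proofs

### A.1. Preliminaries

Write $a=a_h$. Under Assumption 1, the Taylor polynomial $\pi^*$ of $Q_\tau$ in $x_{\mathcal A^*}$, taken at the center of an $(\mathcal A^*,h)$-cell, satisfies on that cell
$$|Q_\tau-\pi^*|\le a,\qquad\|g_\tau-\nabla\pi^*\|_\infty\le a/h. \tag{A.1}$$

Define
$$d^+_\tau(f)(x)=F(f(x)-\,|x)-\tau,\qquad d^-_\tau(f)(x)=\tau-F(f(x)|x),$$
and let $D^\pm_\tau(f)$ be their positive parts. Then $Z^\pm_\tau(f,G)=\int_Gd^\pm_\tau(f)\,d\rho$. Pointwise, $d^+_\tau$ is nondecreasing in $f$, $d^-_\tau$ is nonincreasing in $f$, and
$$\begin{gathered}
d^+_\tau(f)\le0\ \text{ if }f\le Q_\tau,\qquad d^+_\tau(f)\ge0\ \text{ if }f>Q_\tau,\\
d^-_\tau(f)\le0\ \text{ if }f\ge Q_\tau,\qquad d^-_\tau(f)\ge0\ \text{ if }f<Q_\tau,\\
d^+_\tau(f)+d^-_\tau(f')\ge0\ \text{ if }f>f'.
\end{gathered}\tag{A.2}$$

The first lemma is a standard inequality of Remez type.

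**Lemma 1.** *There is $C_1=C_1(k,s)$ with the following property. If $I$ is a cube of side $h$ and dimension at most $2s$, and a polynomial satisfies $|\pi|\le z$ on at least half of $I$, then $|\pi|\le C_1z$ and $\|\nabla\pi\|_\infty\le C_1z/h$ on $I$.*

*Proof.* Rescale to the unit cube. If the first bound failed for every constant, there would be polynomials of supremum norm one that are bounded by $z_j\to0$ on sets of volume at least $1/2$. A uniform limit point would be a nonzero polynomial vanishing on a set of volume at least $1/2$, which is impossible. The gradient bound follows from equivalence of norms in finite dimension. ∎

Put $b_\tau(B)=\{\tau(1-\tau)\rho(B)\lambda\}^{1/2}+\lambda$.

**Lemma 2.** *For $C_0=C_0(k,s)$ large enough and any law of $(X,Y)$, there is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold. For all cells $B$ used by the procedure, $b_\tau(B)/2\le\widehat b_\tau(B)\le2b_\tau(B)$. Every statistic $Z_n$ in (2.2) or (2.3), with population version $Z$, satisfies*
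$$|Z_n-Z|\le|Z|/2+2b_\tau(B).$$
*Consequently, for $z\ge0$,*
$$Z\le z\ \Rightarrow\ Z_n\le\tfrac32z+2b_\tau(B),\qquad Z_n\le z\ \Rightarrow\ Z\le2z+4b_\tau(B). \tag{A.3}$$

*Proof.* We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi (2005, Theorem 5.1)). Consider $N$ independent observations with empirical law $P_N$, and a class of sets with shatter coefficient $\mathbb S$. Suppose $\lambda\ge4\{\log\mathbb S(2N)+\log(4/\delta')\}/N$. Then each of
$$P(E)-P_N(E)\le\{\lambda P(E)\}^{1/2},\qquad P_N(E)-P(E)\le\{\lambda P_N(E)\}^{1/2}$$
holds for all $E$ in the class with probability at least $1-\delta'$. Together they give
$$|P_N(E)-P(E)|\le\{\lambda P(E)\}^{1/2}+\lambda. \tag{A.4}$$

Up to sign, each $Z$ equals $(1-\tau)P(E_1)-\tau P(E_2)$. Here $E_1$ is the event involving $Y$ in its definition, and $E_2=\{X\in G\}\setminus E_1$. For the first subsample, Sauer's lemma shows that these events and the cells form a class with shatter coefficient at most $(np)^{C'}$, where $C'=C'(k,s)$. Given the first subsample, (2.3) involves at most $(np)^{C'}$ events. Taking $\delta'=\delta/4$ gives (A.4) for both subsamples.

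Now $P(E_1)\le\tau\rho(B)+|Z|$ and $P(E_2)\le(1-\tau)\rho(B)+|Z|$. Hence
$$|Z_n-Z|\le\{2\tau(1-\tau)\rho(B)\lambda\}^{1/2}+(\lambda|Z|)^{1/2}+\lambda\le|Z|/2+2b_\tau(B).$$
Finally, (A.4) gives $\rho(B)\le2\widehat\rho(B)+3\lambda$ and $\widehat\rho(B)\le2\rho(B)+3\lambda$. These imply the comparison of $b_\tau$ with $\widehat b_\tau$. ∎

Sections A.2–A.5 are deterministic arguments on $\mathcal E$. Assumptions 1–3 are in force in Lemmas 4–6.

### A.2. Coverage error of the fits

**Lemma 3.** *Let $\tau$ be a grid level and $B$ an $(S,h)$-cell, with $S\in\mathcal S$ and $h\in\mathcal H$. Suppose a polynomial $\pi^*$ in $x_S$ satisfies $|Q_\tau-\pi^*|\le a$ on $B$. Then $\pi^*$ is admissible, and every admissible $\pi$ satisfies*
$$\int_BD^+_\tau(\pi-3a)\,d\rho\le20b_\tau(B),\qquad\int_BD^-_\tau(\pi+3a)\,d\rho\le20b_\tau(B).$$

*Proof.* By (A.2), the population statistics for $\pi^*$ are nonpositive. By (A.3), the empirical ones are at most $2b_\tau(B)\le4\widehat b_\tau(B)$.

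Let $\pi$ be admissible, and take $G=B\cap\{\pi-\pi^*-2a>0\}$. Since $4\widehat b_\tau\le8b_\tau$, (A.3) gives $Z^+_\tau(\pi-a,G)\le20b_\tau(B)$. On $G$ we have $\pi-a>Q_\tau$, so $D^+_\tau(\pi-3a)\le d^+_\tau(\pi-a)$. On $B\setminus G$ we have $\pi-3a\le Q_\tau$, so $D^+_\tau(\pi-3a)=0$. This proves the first bound. The second follows in the same way from $G=B\cap\{\pi^*-\pi-2a>0\}$. ∎

**Lemma 4.** *The set $\mathcal A^*$ is retained, so $|\widehat{\mathcal A}|\le p_0$. For every grid level $\tau$, every $h\in\mathcal H$, and every $(\widehat{\mathcal A},h)$-cell or $(\mathcal A^*,h)$-cell $B$,*
$$\int_B\{D^+_\tau(f_{\widehat{\mathcal A}}-9a)+D^-_\tau(f_{\widehat{\mathcal A}}+9a)\}\,d\rho\le14K\eta_{p_0}\operatorname{vol}(B).$$

*Proof.* For a $(V,h)$-cell $B$ with $V\in\mathcal S$, Assumption 2 gives
$$b_\tau(B)\le c_0^{-1/2}\eta_{|V|}\operatorname{vol}(B)\le K\eta_{|V|}\operatorname{vol}(B)/20. \tag{A.5}$$

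Write $f^*=f_{\mathcal A^*}$. The functions $D^+_\tau(f^*-3a)$ and $D^-_\tau(f^*+3a)$ depend only on $x_{\mathcal A^*}$. By (A.1), Lemma 3 and (A.5), their Lebesgue averages over each $(\mathcal A^*,h)$-cell are at most $20c_0^{-3/2}\eta_{p_0}$. Their Lebesgue averages over a $(V,h)$-cell are averages of these averages. Applying Assumption 2 to $V\cup\mathcal A^*$ therefore gives, for every $(V,h)$-cell $B$,
$$\int_BD^\pm_\tau(f^*\mp3a)\,d\rho\le K\eta_{p_0}\operatorname{vol}(B). \tag{A.6}$$
Since $\eta_d$ is nondecreasing in $d$, (A.3), (A.5) and (A.6) show that $\mathcal A^*$ satisfies (2.3).

Now let $f=f_{\widehat{\mathcal A}}$, let $B$ be as in the statement, and put $G=B\cap\{f>f^*+6a\}$. Both $\widehat{\mathcal A}$ and the index set of $B$ have size at most $p_0$. Thus (2.3) with $T=\mathcal A^*$, together with (A.3) and (A.5), gives
$$Z^+_\tau(f-3a,G)\le5K\eta_{p_0}\operatorname{vol}(B).$$
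On $G$, the last line of (A.2) bounds the negative part of $d^+_\tau(f-3a)$ by $D^-_\tau(f^*+3a)$. Hence, on $G$,
$$D^+_\tau(f-9a)\le d^+_\tau(f-3a)+D^-_\tau(f^*+3a).$$
On $B\setminus G$ we have $D^+_\tau(f-9a)\le D^+_\tau(f^*-3a)$. Integrating and using (A.6) yields $\int_BD^+_\tau(f-9a)\,d\rho\le7K\eta_{p_0}\operatorname{vol}(B)$. The bound for $D^-_\tau$ is symmetric. ∎

### A.3. From coverage to gradients

For $\tau\in(0,1)$ and $h\in\mathcal H$, put $\xi=\eta_{p_0}(\tau,h)+1/m$ and $K_1=3000K/c_0$. Define the quantile spacing
$$W_\tau(x)=Q_{\tau+K_1\xi}(x)-Q_{\tau-K_1\xi}(x),$$
with $W_\tau=\infty$ if either level falls outside $(0,1)$. Also put
$$\omega(h)=(\lambda h^{-2\beta-p_0})^{1/\kappa}+(mh^\beta)^{-r/(r+1)}.$$
The next lemma takes the place of a density assumption.

**Lemma 5.** *For every $x$ and every $h\in\mathcal H$, $\operatorname{vol}\{\tau:W_\tau(x)>a_h\}\le C\omega(h)$.*

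*Proof.* Let $\bar\tau=\min(\tau,1-\tau)$. If $|Q_\tau(x)|>y$, then $P(|Y|>y\mid X=x)\ge\bar\tau$. Therefore
$$c_0\bar\tau\operatorname{vol}\{x:|Q_\tau(x)|>y\}\le(M/y)^r,$$
and $|Q_\tau|\le M(c_0\bar\tau/2)^{-1/r}$ on at least half of the cube. By (A.1) with $h=1$ and Lemma 1,
$$\sup_x|Q_\tau(x)|\le C\bar\tau^{-1/r}. \tag{A.7}$$

Put $\gamma=\lambda h^{-p_0}$, $A=(12K_1)^2$ and $\varepsilon=A\omega(h)$. We may assume $\varepsilon<1/2$. Both $\lambda h^{-2\beta-p_0}$ and $(mh^\beta)^{-1}$ are then below one, and in $\omega(h)$ they are raised to powers below one. Hence $\varepsilon\ge A\max(\gamma,1/m)$.

For $v=2^i\varepsilon<1/2$ with $i\ge0$, let $J=[v,\min(2v,1/2)]$. For $\tau\in J$,
$$K_1\xi\le e_v:=K_1\{3(v\gamma)^{1/2}+1/m\}\le v/2.$$
Monotonicity in the level and (A.7) give
$$\int_JW_\tau(x)\,d\tau\le\int_J\{Q_{\tau+e_v}(x)-Q_{\tau-e_v}(x)\}\,d\tau\le2e_v\{Q_{3/4}(x)-Q_{v/2}(x)\}\le Ce_vv^{-1/r}.$$
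The same final bound holds on the reflected interval $1-J$. By Markov's inequality, the measure in the lemma is at most
$$2\varepsilon+Ch^{-\beta}\sum_v\Big(\gamma^{1/2}v^{1/2-1/r}+\frac{v^{-1/r}}m\Big)\le2\varepsilon+C(\gamma h^{-2\beta})^{1/2}\varepsilon^{1-\kappa/2}+\frac{C\varepsilon^{-1/r}}{mh^\beta}.$$
Here the first geometric sum is bounded if $r>2$, and is dominated by its first term if $r<2$. Since $\gamma h^{-2\beta}\le\varepsilon^\kappa$ and $(mh^\beta)^{-1}\le\varepsilon^{1+1/r}$, the right side is at most $C\varepsilon$. ∎

**Lemma 6.** *For every $x$ and every $h\in\mathcal H$,*
$$\operatorname{vol}\{\tau:\|\nabla f_{\tau,h}(x)-g_\tau(x)\|_\infty>K_2h^{\beta-1}\}\le C\omega(h).$$

*Proof.* Write $f=f_{\tau,h}$ and $u=D^+_\tau(f-9a)+D^-_\tau(f+9a)$. The function $u$ depends only on the coordinates in $\widehat{\mathcal A}\cup\mathcal A^*$.

*Step 1: good cells.* The nearest grid level $\tau'$ satisfies $|\tau-\tau'|\le1/m$. Hence $D^\pm_\tau\le D^\pm_{\tau'}+1/m$ and $\eta_{p_0}(\tau',h)\le2\xi$. By Lemma 4 and Assumption 2, the Lebesgue average of $u$ over any $(\widehat{\mathcal A},h)$-cell or $(\mathcal A^*,h)$-cell is at most $30K\xi/c_0=K_1\xi/100$.

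Call an $(\widehat{\mathcal A}\cup\mathcal A^*,h)$-cell *good* if $u<K_1\xi$ on at least three quarters of it. By Markov's inequality, within any $(\widehat{\mathcal A},h)$-cell or $(\mathcal A^*,h)$-cell, the proportion of these finer cells that are not good is at most $1/25$.

*Step 2: a local bound.* Call an $(\mathcal A^*,h)$-cell *regular* if $W_\tau\le a$ on at least three quarters of it. Consider a good cell inside a regular cell. Since $W_\tau$ depends only on $x_{\mathcal A^*}$, both $u<K_1\xi$ and $W_\tau\le a$ hold on at least half of the good cell. At such points, (A.2) at the levels $\tau\pm K_1\xi$ gives
$$Q_{\tau-K_1\xi}-9a\le f\le Q_{\tau+K_1\xi}+9a.$$
So $|f-Q_\tau|\le10a$ and $|f-\pi^*|\le11a$ there. As $f-\pi^*$ is a polynomial on the good cell, Lemma 1 and (A.1) give
$$\|\nabla f-g_\tau\|_\infty\le(11C_1+1)a/h=K_2h^{\beta-1}/3 \tag{A.8}$$
throughout that cell.

*Step 3: an arbitrary point.* Write $x=(z,v_0,w_0)$, with blocks indexed by $\widehat{\mathcal A}\cap\mathcal A^*$, $\widehat{\mathcal A}\setminus\mathcal A^*$ and $\mathcal A^*\setminus\widehat{\mathcal A}$. The other coordinates play no role. Arrange the finer cells whose first block contains $z$ in an array, with rows indexed by the cube for $v$ and columns by the cube for $w$. An empty block gives a single row or column. Each row forms an $(\widehat{\mathcal A},h)$-cell, and each column forms an $(\mathcal A^*,h)$-cell. Let $x$ lie in entry $(i_0,j_0)$.

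By Lemma 5, Fubini's theorem and Markov's inequality, a given column is irregular only for a set of levels of measure at most $C\omega(h)$. Apply Markov's inequality once more, to the proportion of irregular columns. Outside a set of levels of measure $C\omega(h)$, column $j_0$ and at least half of all the columns are regular.

Fix such a level. By Step 1, there is a regular column $j_1$ with $(i_0,j_1)$ good. Again by Step 1, there is a row $i_1$ with both $(i_1,j_0)$ and $(i_1,j_1)$ good. Choose $v_1$ in the cube of row $i_1$ and $w_1$ in the cube of column $j_1$. The error $e(v,w)=\nabla f(z,v)-g_\tau(z,w)$ is a function of $v$ minus a function of $w$, so
$$e(v_0,w_0)=e(v_0,w_1)-e(v_1,w_1)+e(v_1,w_0).$$
Each term on the right obeys (A.8). ∎

### A.4. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Fix $x$ and $h\in\mathcal H$. Sum Lemma 6 over the dyadic $h'\ge h$. Outside a set of levels of measure $C\omega(h)$,
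$$\|\nabla f_{\tau,h'}(x)-g_\tau(x)\|_\infty\le K_2(h')^{\beta-1}\quad\text{for all }h'\in\mathcal H,\ h'\ge h.$$
At these levels $h$ satisfies (2.4), so $\widehat h\le h$. Applying (2.4) to the pair $(\widehat h,h)$ gives $\|\widehat g_\tau(x)-g_\tau(x)\|_\infty\le3K_2h^{\beta-1}$.

Given $t$, take the largest dyadic $h\le1$ with $3K_2h^{\beta-1}\le t$. Then $h\ge ct^{1/(\beta-1)}$. If $\lambda h^{-2\beta-p_0}\ge1$, (3.1) is trivial. Otherwise $h\in\mathcal H$, because $\lambda\ge1/n$. In that case $\omega(h)\le2(\lambda h^{-2\beta-p_0})^{1/\kappa}$, because $m=n$ and $r/(r+1)\ge1/\kappa$. This proves (3.1).

For the loss we may assume $\lambda<1$. Put $t_0=\lambda^{(\beta-1)/(2\beta+p_0)}$ and $q_0=(2\beta+p_0)/\{\kappa(\beta-1)\}$. By (3.1),
$$\ell_q(\widehat g,g)^q\le t_0^q+Cq\,t_0^{q_0}\int_{t_0}^1t^{q-q_0-1}\,dt.$$
The cases $q<q_0$, $q>q_0$ and $q=q_0$ give the stated bounds. ∎

*Proof of Theorem 2.* Lemma 4 gives $|\widehat{\mathcal A}|\le p_0$. Take the largest dyadic $h\le1$ with $K_2h^{\beta-1}<t$, so that $h\ge ct^{1/(\beta-1)}$.

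By increasing the constant in (3.2), we can make $\lambda\alpha^{-\kappa}t^{-(2\beta+p_0)/(\beta-1)}$ smaller than any prescribed constant. This uses the facts that $\log(np/\delta)/n$ decreases in $n$ and that the logarithm of $\alpha^{-\kappa}t^{-(2\beta+p_0)/(\beta-1)}$ is at most $C\log\{1/(\alpha t)\}$. Together with the condition on $m$, it ensures that $h\in\mathcal H$ and that the bound in Lemma 6 is less than $\alpha$.

If $l\notin\widehat{\mathcal A}$, the $l$th partial derivative of $f_{\tau,h}$ is zero. Lemma 6 then gives $\operatorname{vol}\{\tau:|g_{\tau,l}(x)|\ge t\}<\alpha$ for every $x$. So $l$ is not $(t,\alpha)$-detectable. ∎

### A.5. Proof of Theorem 3

Lemmas 2 and 3 use none of Assumptions 1–3, and they hold with the tolerance $a=h\log n$.

Let $l\notin\mathcal A^*$, and take two cells that are translates along the $l$th axis, with closed convex hull in $\Omega$. On this hull, $Q_\tau$ is free of the $l$th coordinate. Take its Taylor polynomial at the center of one cell, of order zero if the gradients are bounded and of order one otherwise. This polynomial is free of the $l$th coordinate and lies within $O(h)$ of $Q_\tau$ on both cells, uniformly in $\tau$ and in the cells. For large $n$, Lemma 3 makes it admissible on both. Hence $l\notin\widetilde{\mathcal A}$.

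Let $l\in\mathcal A^*$, and take $\tau_0,x_0$ from Assumption 4. Choose an open ball about $x_0$, inside $\Omega$, on which $\rho$ dominates a multiple of Lebesgue measure. Choose a shift $v$ along the $l$th axis, of dyadic length, such that $x_0+v$ is in the ball and $Q_{\tau_0}(x_0)<Q_{\tau_0}(x_0+v)$. Quantiles are left-continuous in the level, so for some $\tau_1<\tau_0$,
$$Q_{\tau_0}(x_0)<Q_{\tau_1}(x_0+v). \tag{A.9}$$

Let $\tau$ be the grid level nearest $(\tau_0+\tau_1)/2$, and take $h\in\mathcal H$ of order $(\log n)^{-2}$. Let $B$ be the cell containing $x_0$. For large $n$, $B+v$ is also a cell, and the closed convex hull of the two lies in the ball.

Suppose that $\pi$ is free of the $l$th coordinate and admissible on both cells. Where $\pi-3a>Q_{\tau_0}$, we have $D^+_\tau(\pi-3a)\ge\tau_0-\tau$. Where $\pi+3a<Q_{\tau_1}$, we have $D^-_\tau(\pi+3a)\ge\tau-\tau_1$. Apply Lemma 3 on each cell with its own Taylor polynomial. It shows that, within the two cells, these exceptional sets have volume $O(\lambda^{1/2})=o(h^p)$. Hence some $x\in B$ satisfies
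$$Q_{\tau_1}(x+v)-3a\le\pi(x+v)=\pi(x)\le Q_{\tau_0}(x)+3a.$$
Since $a\to0$, $h\to0$ and the two quantile functions are continuous, this contradicts (A.9) for large $n$. Hence $l\in\widetilde{\mathcal A}$. ∎

### A.6. Proof of Theorem 4

Let $X$ be uniform on $[0,1]^p$, and let $U$ be an independent uniform variable on $(0,1)$. Each law below is defined by $Y=Q_U(X)$, with $Q_\tau(x)$ continuous and nondecreasing in $\tau$. Thus $Q_\tau$ is its conditional quantile function.

*A smooth step.* Fix $\Phi\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $\Phi'>0$ in between. Fix a smooth $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$, whose $d$ partial derivatives are all nonzero at some point.

Choose $\lfloor p/d\rfloor$ disjoint blocks of $d$ coordinates. For a block $S$ and a dyadic cube of side $h$ with lower corner $z$, put
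$$\varphi(x)=c_1h^\beta\psi\{(x_S-z)/h\},$$
where $0<c_1\le1$. There are $N=\lfloor p/d\rfloor h^{-d}$ such functions, and each has $\int\varphi^2\le h^{2\beta+d}$. They are orthogonal: within a block their supports are disjoint, and across blocks they are independent with mean zero.

For $v\in\mathbb R$ and $R\ge4c_1h^\beta$, consider
$$x\mapsto R\,\Phi\{v+\varphi(x)/R\}. \tag{A.10}$$
Up to an additive constant, this equals $c_1h^\beta(H\circ\psi)\{(x_S-z)/h\}$, where
$$H(w)=\{\Phi(v+\theta w)-\Phi(v)\}/\theta,\qquad\theta=c_1h^\beta/R\le1/4.$$
The derivatives of $H\circ\psi$ of orders $1,\dots,k+1$ are bounded uniformly in $v$ and $\theta$. So (A.10) satisfies the Hölder condition of Assumption 1 when $c_1$ is small.

If $|v|\le1/2$, the argument of $\Phi$ lies in $[-3/4,3/4]$. All $d$ partial derivatives of (A.10) then have absolute value at least $c_2h^{\beta-1}$ at a point that does not depend on $v$, for a constant $c_2>0$. Let $h$ be the smallest power of two with $c_2h^{\beta-1}\ge t$. Then $h\asymp t^{1/(\beta-1)}$, and the restriction $t\le c$ makes $h$ as small as we need.

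*Part (a).* Put $\varepsilon=1/2$ if $r>2$ and $\varepsilon=2\alpha$ if $r<2$. Let $R=M(2\varepsilon)^{-1/r}$, so that $R\ge M\ge4c_1h^\beta$. Define $P_\varphi$ by
$$Q_\tau(x)=R\,\Phi\Big\{\frac{\tau-1+\varepsilon}{\alpha}+\frac{\varphi(x)}R\Big\},$$
and define $P_0$ by taking $\varphi=0$. Under each law, $0\le Y\le R$ and $P(Y>0)\le\varepsilon+5\alpha/4\le2\varepsilon$, so $E|Y|^r\le M^r$. Under $P_\varphi$, the variables in $S$ are $(t,\alpha)$-detectable. Under $P_0$, the active set is empty. All these laws therefore lie in $\mathcal P_d(t,\alpha)$.

Given $X=x$, the argument of $\Phi$ at $\tau=U$ has constant density $\alpha$ on an interval containing $[-1,1]$. Thus the conditional law of $Y$ restricted to $(0,R)$ does not depend on $\varphi$. The atoms at $0$ and $R$ have masses
$$1-\varepsilon-\alpha-\alpha\varphi(x)/R\qquad\text{and}\qquad\varepsilon-\alpha+\alpha\varphi(x)/R.$$
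It follows that $dP_\varphi/dP_0=1+\varphi(x)\zeta(y)$ for a function $\zeta$ with $E_0\zeta=0$ and
$$E_0\zeta^2=\frac{\alpha^2}{R^2}\Big(\frac1{1-\varepsilon-\alpha}+\frac1{\varepsilon-\alpha}\Big)\le\frac{4\alpha^2}{R^2\varepsilon}\le C\alpha^\kappa.$$

We now use the standard mixture argument (Ingster and Suslina (2003)). Let $\bar P$ be the average of the $N$ product laws $P_\varphi^{\otimes n}$. By orthogonality, its chi-square divergence from $P_0^{\otimes n}$ satisfies
$$\chi^2\le N^{-1}\exp(Cn\alpha^\kappa h^{2\beta+d}).$$
Suppose an event $E$ has $P_0^{\otimes n}(E)\le\delta$ and $\bar P(E)\ge1-\delta$. The Cauchy–Schwarz inequality gives
$$1/2\le\bar P(E)-P_0^{\otimes n}(E)\le(\delta\chi^2)^{1/2}.$$
Consequently, for $t$ small enough,
$$Cn\alpha^\kappa h^{2\beta+d}\ge\log\frac N{4\delta}\ge c\log\frac p{t\delta}. \tag{A.11}$$
A selector with error probability at most $\delta$ on the class supplies such an event, namely that it selects a nonempty set. This proves (a).

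*Part (b).* Put
$$w=\min\{1/(m+1),4\alpha\},\qquad J=\lceil4\alpha/w\rceil,\qquad R=M(8\alpha)^{-1/r}/J.$$
Then $4\alpha\le Jw\le\min(1,8\alpha)$ and $J\le1+8\alpha m$. The hypotheses on $m$ and $t$ therefore give $R\ge4c_1h^\beta$. Fix one $\varphi$, put $\sigma_i=1-(i-1/2)w$, and define
$$Q_\tau(x)=R\sum_{i=1}^J\Phi\Big\{\frac{4(\tau-\sigma_i)}w+\frac{\varphi(x)}R\Big\}.$$

The $i$th summand can depend on $x$ only when $|\tau-\sigma_i|<5w/16$. So at most one summand does at each level, and Assumption 1 holds. Assumption 3 holds because $0\le Y\le JR$ and $P(Y>0)\le8\alpha$. The levels within $w/8$ of some $\sigma_i$ have total measure $Jw/4\ge\alpha$, so all $d$ variables are $(t,\alpha)$-detectable. Every grid level is at distance at least $w/2$ from every $\sigma_i$, so its quantile function is constant.

*Part (c).* The loss $\ell_q$ satisfies the triangle inequality, and the gradient of each $P_\varphi$ is at distance at least $t\alpha^{1/q}$ from zero. Suppose an estimator $\check g$ has loss below $t\alpha^{1/q}/2$ with probability at least $1-\delta$ under $P_0$ and under every $P_\varphi$. Then $E=\{\ell_q(\check g,0)\ge t\alpha^{1/q}/2\}$ is an event of the kind used in (a), so (A.11) holds.

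Put $\lambda_n=\log(np)/n$ and $\delta=1/n$. For a small enough $c'>0$, (A.11) fails under each of two choices:

- $\alpha=1/4$ and $t=c'\lambda_n^{(\beta-1)/(2\beta+d)}$;
- $t$ a small constant and $\alpha=c'\lambda_n^{1/\kappa}$.

These give the two terms of $\Theta_q$. Under the first choice, $\log(p/t)\ge c\log\{np/\log(np)\}\ge(c/2)\log(np)$, so (A.11) also fails for $\delta=1/4$. ∎
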